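\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cJ{\mathcal{J}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\bF{\mathbf{F}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Leb}{Leb}

\title[Optimal joinings and stationary codes]{Optimal joinings, stationary codes, and Gibbs posteriors at zero temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At zero temperature, Gibbs posterior inference for dynamical systems is governed by the problem of minimizing an expected loss over the joinings of a model with an observed process. We give general conditions under which the solution is deterministic. The main result is a Brenier theorem for stationary processes. If two processes in $\R^d$ have summable dependence, and each observation of the first has a density given all its other observations, then their optimal joining is unique and is the graph of a stationary code. For quadratic loss the code is the gradient of a convex function in every finite block of coordinates. If both processes have conditional densities, the code is invertible, so that optimal transport selects a canonical isomorphism between them. Without any mixing, optimal joinings still have zero fiber entropy. As an application, we show that an annealed Gibbs posterior with a unique limiting parameter concentrates around a single fitted trajectory, which is a stationary code of the data.
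\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the structure of optimal joinings. McGoff, Mukherjee and Nobel \cite{MMN} showed that Gibbs posterior distributions for dynamical models are asymptotically described by a variational problem over joinings of the model with the observed system. As the temperature tends to zero, the problem becomes one of optimal transport between stationary processes. Its value determines which parameters the posterior selects. Its minimizers determine how the fitted trajectory is related to the data, and much less is known about them.

In finite dimensions, Brenier's theorem \cite{Brenier} says that an optimal coupling with an absolutely continuous marginal is unique and is given by a map. For processes the corresponding map must commute with the shift. It is then a factor map in the sense of ergodic theory, and even the existence of such a map is a delicate matter. We prove that Brenier's theorem holds for a broad class of weakly dependent processes, with no convexity or perturbative assumption. The same argument describes the zero temperature limit of Gibbs posteriors.

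\subsection{Observed system}

Fix $d\ge1$ and $1<p<\infty$. Let $\cY=(\R^d)^{\Z}$, and let $T$ be the shift, $(Ty)_i=y_{i+1}$. By a \emph{process} we mean a $T$-invariant Borel probability measure on $\cY$ under which $|y_0|^p$ is integrable. For $\Lambda\subset\Z$ we write $y_\Lambda=(y_i)_{i\in\Lambda}$, and $\nu|_\Lambda$ denotes the corresponding marginal of $\nu$.

\begin{definition}\label{Def:Dens}
A process $Y\sim\nu$ has \emph{conditional densities} if the conditional law of $Y_0$ given $(Y_i)_{i\ne0}$ is almost surely absolutely continuous with respect to Lebesgue measure.
\end{definition}

The densities need not be positive, bounded or smooth. The condition holds for stationary Markov chains with transition densities. It also holds for any stationary signal observed in additive i.i.d.\ noise that has a density and is independent of the signal. Except where we say otherwise, the observed process $\nu$ is assumed to be ergodic and to have conditional densities.

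\subsection{Model processes}

The model is a second process $\mu$, which may be discrete, singular, or generated by a deterministic system. Let $\mu^-$ and $\mu^+$ be its marginals on $\{i<0\}$ and $\{i\ge0\}$. The following condition says that the past can be decoupled from the future at a finite total cost.

\begin{definition}\label{Def:Sum}
A process $\mu$ has \emph{summable dependence} if there is a coupling of $X\sim\mu$ and $\tilde X\sim\mu^-\otimes\mu^+$ such that
\[
\sum_{i\in\Z}\|X_i-\tilde X_i\|_p<\infty .
\]
\end{definition}

Examples are given in Section \ref{Sect:Examples}. We also use the coefficient $b(n)$, the total variation distance between the joint law of $(X_i)_{i<0}$ and $(X_i)_{i\ge n}$ and the product of their laws. A process is \emph{absolutely regular} if $b(n)\to0$.

\subsection{Optimal joinings and codes}

A \emph{joining} of $\mu$ and $\nu$ is a coupling that is invariant under $T\times T$. The set $\cJ(\mu,\nu)$ of joinings is convex and weakly compact. A joining is \emph{optimal} if it attains
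\[
\rho(\mu,\nu)=\min_{\lambda\in\cJ(\mu,\nu)}\int|x_0-y_0|^p\,d\lambda(x,y).
\]

A \emph{code} is a Borel function $F:\cY\to\R^d$, defined up to $\nu$-null sets. It induces the map $\bF(y)=(F(T^iy))_{i\in\Z}$, which commutes with $T$. We say that $F$ \emph{codes $\nu$ to $\mu$} if $\bF(Y)\sim\mu$ when $Y\sim\nu$. The law of $(\bF(Y),Y)$ is then a joining, called the \emph{graph} of $F$.

\begin{definition}\label{Def:Grad}
A code $F$ is a \emph{convex gradient} if for every finite interval $\Lambda$ and $\nu|_{\Lambda^c}$-almost every $z$, there is a convex function $\psi_z:(\R^d)^\Lambda\to(-\infty,\infty]$ such that $\bF(Y)_\Lambda=\nabla\psi_z(Y_\Lambda)$ almost surely given $Y_{\Lambda^c}=z$.
\end{definition}

\subsection{Main results}

The first result requires no mixing. It involves the fiber entropy $h^\nu(\lambda)$, the entropy rate of the model given the whole observed sequence (see Section \ref{Sect:Fiber}).

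\begin{theorem}\label{Thm:Entropy}
For every process $\mu$, every optimal joining $\lambda$ of $\mu$ and $\nu$ satisfies $h^\nu(\lambda)=0$.
\end{theorem}

Zero fiber entropy leaves room for randomness that the observations do not resolve. Our principal result removes it.

\begin{theorem}\label{Thm:Brenier}
Suppose that $\mu$ and $\nu$ have summable dependence.
\begin{enumerate}
\item[(a)] There is exactly one optimal joining of $\mu$ and $\nu$, and it is the graph of a code $F$.
\item[(b)] If $\mu$ also has conditional densities, then $\bF$ is an isomorphism from $(\cY,T,\nu)$ to $(\cY,T,\mu)$.
\item[(c)] Let $\eta_n$ be couplings of $\mu$ and $\nu$, not necessarily invariant, such that $n^{-1}\sum_{i=0}^{n-1}\int|x_i-y_i|^p\,d\eta_n\to\rho(\mu,\nu)$. Then
\[
\lim_n\frac1n\sum_{i=0}^{n-1}\int|x_i-F(T^iy)|^p\,d\eta_n=0 .
\]
\end{enumerate}
\end{theorem}

Part (c) applies in particular to the optimal transport maps between the $n$-block marginals, so $F$ is their limit in mean. For quadratic loss, $F$ can be characterized without reference to optimization.

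\begin{theorem}\label{Thm:Gradient}
Let $p=2$ in Theorem \ref{Thm:Brenier}. Then $F$ is a convex gradient. If $\nu$ is absolutely regular, then $F$ is the only convex gradient that codes $\nu$ to $\mu$.
\end{theorem}

\begin{remark}[Role of the hypotheses]
Absolute continuity of all finite-dimensional distributions is not a substitute for Definition \ref{Def:Dens}, even for $1$-dependent processes. Nor can the dependence condition on $\mu$ be replaced by ergodicity. Both facts are shown in Section \ref{Sect:Additional}.
\end{remark}

\begin{remark}[Range of the code]
The code can have long range when the processes do not. Let $p=2$, let $\nu$ be Gaussian white noise, and let $\mu$ be the law of its first differences. The optimal code is the linear filter with transfer function $2|\sin(\omega/2)|$ (see \cite{GNS}), whose coefficients decay like $i^{-2}$.
\end{remark}

\subsection{Examples of processes with summable dependence}\label{Sect:Examples}

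\begin{example}(Absolutely regular processes)\label{Ex:Regular}
Suppose that $\|X_0\|_q<\infty$ for some $q>p$ and that $\sum_nb(n)^{1/p-1/q}<\infty$. Berbee's maximal coupling \cite[Chapter 4]{Berbee} gives a copy $(\tilde X_i)_{i\ge0}$ of the future, independent of the past, such that
\[
\bP(X_i\ne\tilde X_i\text{ for some }i\ge n)=b(n)\quad\text{for all }n.
\]
Put $\tilde X_i=X_i$ for $i<0$. By H\"older's inequality, $\|X_i-\tilde X_i\|_p\le2\|X_0\|_q\,b(i)^{1/p-1/q}$ for $i\ge0$, which is summable. This covers geometrically ergodic Markov chains, for which $b(n)$ decays exponentially \cite{Bradley}.
\end{example}

\begin{example}(Functions of independent variables)
Let $X_i=f((\varepsilon_{i+j})_{j\in\Z})$ with $\varepsilon$ i.i.d., and suppose that $\sum_k\|X_0-\E[X_0\mid\varepsilon_{[-k,k]}]\|_p<\infty$. Take an independent copy of $\varepsilon$. Compute the future of $\tilde X$ after substituting the copy at negative times, and compute its past after substituting the copy at nonnegative times. This coupling satisfies Definition \ref{Def:Sum}.
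\end{example}

\begin{example}(Hidden Gibbs processes)\label{Ex:Gibbs}
Let $\omega$ be drawn from the Gibbs measure of a H\"older potential on a mixing shift of finite type with shift map $S$, and let $X_i=\varphi(S^i\omega)$ with $\varphi$ H\"older. The coefficients $b(n)$ of $\omega$ decay exponentially \cite{Bowen}. Apply Berbee's coupling to $\omega$, and extend the original past and the new future independently to two-sided Gibbs sequences. Evaluating $\varphi$ along the first for $i<0$ and along the second for $i\ge0$ gives $\tilde X$ with $\|X_i-\tilde X_i\|_p$ exponentially small in $|i|$. Summable dependence is preserved by sums of independent processes, so i.i.d.\ noise may be added.
\end{example}

\section{Applications}

\subsection{Canonical isomorphisms}

Theorem \ref{Thm:Brenier} and Examples \ref{Ex:Regular} and \ref{Ex:Gibbs} immediately give the following.

\begin{corollary}\label{Cor:Iso}
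Let $p=2$, and let each of $\mu$ and $\nu$ be one of the following:
\begin{itemize}
\item a geometrically ergodic stationary Markov chain with transition densities and a finite moment of order greater than two;
\item a H\"older observable of a Gibbs measure, plus independent i.i.d.\ noise with a density and finite variance.
\end{itemize}
Then the optimal joining of $\mu$ and $\nu$ is unique, and it is the graph of an isomorphism.
\end{corollary}

That such processes are isomorphic follows from Ornstein's theory \cite{Ornstein}. The point is that a linear variational problem singles out one isomorphism. By uniqueness, it respects the common symmetries of the two processes and the loss. For example, it commutes with time reversal when both processes are reversible. There is also a polar factorization: any factor map $\mathbf U$ from $\nu$ to $\mu$ equals $\bF\circ\mathbf M$, where $F$ is a convex gradient and $\mathbf M=\bF^{-1}\circ\mathbf U$ preserves $\nu$.

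\subsection{Gibbs posteriors at zero temperature}\label{Sect:Gibbs}

We use the setting of dynamical models with squared loss from \cite{MMN}, so that $p=2$. Let $(\cX,S)$ be a mixing shift of finite type, and let $\Theta$ be a compact metric space with a fully supported prior $\pi_0$. Let $\mu_\theta$ be the Gibbs measure of a potential $f_\theta$ that depends continuously on $\theta$ in a H\"older norm. Let $\varphi_\theta:\cX\to\R^d$ be H\"older for each $\theta$ and jointly continuous in $(\theta,x)$.

Write $\cJ(S:\nu)$ for the set of $(S\times T)$-invariant probability measures on $\cX\times\cY$ with second marginal $\nu$. A \emph{ground state} for $\theta$ is a minimizer in
\[
V_\infty(\theta)=\min_{\lambda\in\cJ(S:\nu)}\int|\varphi_\theta(x)-y_0|^2\,d\lambda .
\]
An \emph{equilibrium joining} $\lambda_{\theta,\beta}$ at inverse temperature $\beta$ is a minimizer over $\cJ(S:\nu)$ of
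\[
\beta\int|\varphi_\theta(x)-y_0|^2\,d\lambda+D(\lambda:\mu_\theta).
\]
Here $D(\lambda:\mu_\theta)=\mathcal P(f_\theta)-h^\nu(\lambda)-\int f_\theta\,d\lambda$, and $\mathcal P$ is the pressure. Given a schedule $\beta_n\to\infty$, the annealed Gibbs posterior is
\[
P_n(d\theta,dx\mid y)\ \propto\ \exp\Bigl(-\beta_n\sum_{i=0}^{n-1}|\varphi_\theta(S^ix)-y_i|^2\Bigr)\,\mu_\theta(dx)\,\pi_0(d\theta).
\]
The next result assumes no mixing of $\nu$, and no relation between $\nu$ and the models.

\begin{theorem}\label{Thm:Ground}
For each $\theta$ there is a code $F_\theta$ with the following properties.
\begin{enumerate}
\item[(a)] Under every ground state for $\theta$, $\varphi_\theta(x)=F_\theta(y)$ almost surely.
\item[(b)] As $\beta\to\infty$, $\int|\varphi_\theta(x)-F_\theta(y)|^2\,d\lambda_{\theta,\beta}\to0$. If $x\mapsto(\varphi_\theta(S^ix))_{i\in\Z}$ is injective, then the ground state is unique and $\lambda_{\theta,\beta}$ converges weakly to it.
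\item[(c)] Suppose that $V_\infty$ has a unique minimizer $\theta^*$. Then for $\nu$-almost every $y$, every schedule $\beta_n\to\infty$ and every $\epsilon>0$,
\[
P_n\Bigl(d_\Theta(\theta,\theta^*)+\frac1n\sum_{i=0}^{n-1}|\varphi_\theta(S^ix)-F_{\theta^*}(T^iy)|^2>\epsilon\Bigm|y\Bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Noise prevents oscillation at low temperature]
Chazottes and Hochman \cite{CH} constructed a H\"older potential $f$ on the binary full shift for which the Gibbs measures of $\beta f$ do not converge as $\beta\to\infty$. Take $f_\theta=0$, $\varphi_\theta(x)=(-1)^{x_0}(K-f(x))^{1/2}$ with $K>\max f$, and data identically zero. The equilibrium joinings are then these Gibbs measures, and they diverge. By (b), adding i.i.d.\ noise with a density to the data restores convergence, however small its variance.
\end{remark}

\begin{remark}[The fitted trajectory]
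The trajectory in (c) need not be a true underlying signal, which in general cannot be recovered \cite{LN}. The assertion is that it is a fixed stationary function of the data, independent of the prior and of the schedule.
\end{remark}

\section{Joinings, fiber entropy, and the defect}\label{Sect:Framework}

The results above rest on two propositions about a general model system. Let $S$ be a homeomorphism of a Polish space $\cX$, put $R=S\times T$, and define $\cJ(S:\nu)$ as before. Let $\ell:\cX\times\R^d\to[0,\infty)$ be continuous, with a jointly continuous gradient $\nabla\ell$ in its second variable. Set
\begin{gather*}
\ell_n(x,y)=\sum_{i=0}^{n-1}\ell(S^ix,y_i),\qquad g(x,y)=\nabla\ell(x,y_0),\\
M(x,y)=\sup_{|h|\le1}|\nabla\ell(x,y_0+h)| .
\end{gather*}
We call $\lambda\in\cJ(S:\nu)$ \emph{admissible} if $\ell_1$ and $M$ are $\lambda$-integrable. We write $\lambda_y$ for the conditional law of $x$ given $y$. Invariance implies that $S_*\lambda_y=\lambda_{Ty}$ for almost every $y$.

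\subsection{Fiber entropy}\label{Sect:Fiber}

For a finite partition $\alpha$ of $\cX\times\cY$, let
\[
h^\nu(\lambda,\alpha)=H_\lambda\Bigl(\alpha\Bigm|\sigma(Y)\vee\bigvee_{i\ge1}R^{i}\alpha\Bigr),
\]
and let $h^\nu(\lambda)$ be the supremum over $\alpha$. The sets $A$ with $h^\nu(\lambda,\{A,A^c\})=0$ form an invariant $\sigma$-algebra containing $\sigma(Y)$, called the relative Pinsker algebra. It is the full $\sigma$-algebra exactly when $h^\nu(\lambda)=0$; see \cite{Glasner}.

\begin{proposition}\label{Prop:Pinsker}
If an admissible joining $\lambda$ minimizes $\int\ell_1\,d\lambda$ among joinings with the same marginals, then $g$ is measurable with respect to the relative Pinsker algebra.
\end{proposition}

\subsection{The defect}

\begin{definition}\label{Def:Defect}
A joining $\lambda$ has \emph{bounded defect} if there are Borel functions $u_n$ on $\cX$ and $v_n$ on $\cY$, with values in $[-\infty,\infty)$, such that
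\[
s_n(x,y):=\ell_n(x,y)-u_n(x)-v_n(y)\ge0\quad\text{for all }x,y,
\]
and $C:=\sup_n\int s_n\,d\lambda$ is finite.
\end{definition}

Thus on every time window, $\lambda$ is certified to be optimal up to an additive constant.

\begin{proposition}\label{Prop:Rigid}
If an admissible joining $\lambda$ has bounded defect, then $g(x,y)$ agrees $\lambda$-almost everywhere with a function of $y$ alone.
\end{proposition}

When $s_n$ vanishes almost surely, one obtains such a conclusion by differentiating $v_n$, as in the usual proof of Brenier's theorem. That argument is not available here, because the error $C$ is as large as the entire effect of changing one observation. We show instead that a single error bound holds for finite perturbations of the data, regardless of how many coordinates they change. A violation of exact monotonicity at one site could then be repeated at many distant sites until it exceeded this bound.

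\section{Connections to previous work}

The ground state problem was studied by McGoff and Nobel \cite{MN} as the limit of empirical risk minimization. In \cite{MMN} it is identified as the zero temperature limit of the rate function of the Gibbs posterior, and Ces\`aro limits of full posteriors at fixed temperature are related to equilibrium joinings. The convergence of the parameter in Theorem \ref{Thm:Ground}(c) is of the kind established in these papers. The description of the joining and of the trajectory is the new part.

The quantity $\rho$ is the extension of Ornstein's $\bar d$ distance due to Gray, Neuhoff and Shields \cite{GNS}, who expressed it as a limit of finite-dimensional transport costs and computed it for Gaussian processes. O'Connor, McGoff and Nobel \cite{OMN} study the estimation of optimal joinings on finite alphabets. The finite-dimensional models for Theorems \ref{Thm:Brenier} and \ref{Thm:Gradient} are the theorems of Brenier \cite{Brenier}, McCann \cite{McCann}, and Gangbo and McCann \cite{GM}. The theory of Feyel and \"Ust\"unel \cite{FU} on Wiener space concerns a finite total cost, whereas here the cost grows linearly with time.

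Two papers are closest to ours. R\"uschendorf and Sei \cite{RS} showed that stationary codes built from gradients of convex functions give optimal joinings. There one starts from the code and takes $\mu$ to be its output; the second half of the proof of Theorem \ref{Thm:Gradient} is a version of their criterion. Kolesnikov and Zaev \cite{KZ} considered the existence of an optimal map between prescribed stationary measures. They pointed out its connection with ergodicity and constructed such maps for a class of Gibbs measures, with a Gaussian measure as the other marginal. We know of no earlier theorem of this kind for a general pair of weakly dependent processes, or even for a general pair of Markov chains.

Without observations, Gibbs measures converge at zero temperature for locally constant potentials \cite{Bremont}, but not for all H\"older potentials \cite{CH}. Statements related to Theorem \ref{Thm:Ground}(a) are known for the randomly forced Burgers equation \cite{EKMS} and for Viterbi paths in Markov models \cite{CR,LS}. They use independence or a Markov structure in the data, where we assume ergodicity and conditional densities. The comparison of a boundary cost with the accumulated effect of local disorder goes back to the argument of Imry and Ma, made rigorous by Aizenman and Wehr \cite{AW}. Section \ref{Sect:Rigid} is in that spirit, although it uses no fluctuation estimate.

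\section{Technical preliminaries}

\subsection{Approximate locality}

The first lemma holds for any process $\nu$.

\begin{lemma}\label{Lemma:Local}
Let $f\in L^q(\nu)$ with $1\le q<\infty$. Let $U^L,W^L$ be random elements of $\cY$ whose laws are at most $K\nu$, for a constant $K$ independent of $L$. If $U^L_i-W^L_i\to0$ in probability for every $i$, then $\|f(U^L)-f(W^L)\|_q\to0$.
\end{lemma}

\begin{proof}
The claim is clear for bounded Lipschitz functions $f'$ of finitely many coordinates. These are dense in $L^q(\nu)$, and replacing $f$ by $f'$ changes the norm in question by at most $2K^{1/q}\|f-f'\|_q$.
\end{proof}

\subsection{Moving one observation}

Let $m=\Leb\otimes\,\nu|_{\Z\setminus\{0\}}$, and let $r=d\nu/dm$, which exists by Definition \ref{Def:Dens}. For $h\in\R^d$, let $y^h$ be the sequence obtained from $y$ by adding $h$ to $y_0$. The map $y\mapsto y^h$ preserves $m$. Put
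\[
\kappa(h)=\int|r(y^h)-r(y)|\,dm(y),\qquad A_h=\{y:r(y^h)\ge r(y)/2\},
\]
and define $\tau_h(y)=y^h$ for $y\in A_h$ and $\tau_h(y)=y$ otherwise.

\begin{lemma}\label{Lemma:Move}
We have $(\tau_h)_*\nu\le3\nu$. As $h\to0$, $\kappa(h)\to0$ and $\nu(A_h)\to1$. Moreover, for finite $\Lambda$ the conditional law of $Y_\Lambda$ given $Y_{\Lambda^c}$ is almost surely absolutely continuous.
\end{lemma}

\begin{proof}
For $f\ge0$,
\[
\int f\circ\tau_h\,d\nu\le2\int f(y^h)r(y^h)\,dm+\int f\,d\nu=3\int f\,d\nu .
\]
Continuity of translation in $L^1(\R^d)$ and dominated convergence give $\kappa(h)\to0$, and $\nu(A_h^c)\le2\kappa(h)$. For the last claim, stationarity gives $\nu\ll\Leb\otimes\,\nu|_{\Z\setminus\{j\}}$ for every $j$. Projecting, we get $\nu|_{\Lambda^c}\ll\Leb\otimes\,\nu|_{(\Lambda\cup\{j\})^c}$ for $j\notin\Lambda$. Induction on $|\Lambda|$ now gives $\nu\ll\Leb^{\Lambda}\otimes\,\nu|_{\Lambda^c}$.
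\end{proof}

\subsection{Limits of couplings}

\begin{lemma}\label{Lemma:Average}
Let $\eta_n$ be probability measures on $\cX\times\cY$ with second marginal $\nu$. Suppose that $\cX$ is compact, or that all $\eta_n$ have the same invariant first marginal. Then the measures $\bar\eta_n=n^{-1}\sum_{i=0}^{n-1}R^i_*\eta_n$ are tight. If $\bar\eta_{n_j}\to\lambda$, then $\lambda\in\cJ(S:\nu)$ and
\[
\int\ell_1\,d\lambda\le\liminf_j\frac1{n_j}\int\ell_{n_j}\,d\eta_{n_j}.
\]
\end{lemma}

\begin{proof}
Both families of marginals are tight. The total variation norm of $R_*\bar\eta_n-\bar\eta_n$ is at most $2/n$, so limit points are invariant. The inequality holds because $\ell_1$ is continuous and nonnegative.
\end{proof}

\begin{lemma}\label{Lemma:Graph}
Suppose that $\lambda_n\to\lambda$ weakly and that all $\lambda_n$ have second marginal $\nu$. If $\varphi:\cX\to\R^d$ is continuous and $\varphi(x)=F(y)$ $\lambda$-almost surely, then $\int1\wedge|\varphi(x)-F(y)|\,d\lambda_n\to0$.
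\end{lemma}

\begin{proof}
For continuous $f$, the triangle inequality bounds the upper limit by $2\int1\wedge|F-f|\,d\nu$, which can be made arbitrarily small.
\end{proof}

\section{Vanishing of the fiber entropy}

The idea is to use any fresh randomness in the model to drive a Metropolis update of the data. The update preserves $\nu$ and lowers the loss.

\begin{proof}[Proof of Proposition \ref{Prop:Pinsker}]
Let $(X,Y)\sim\lambda$, and fix a unit vector $e$ and $a\in\R$. Put
\begin{gather*}
\gamma_i=\langle g(R^i(X,Y)),e\rangle,\qquad\chi_i=\1\{\gamma_i>a\},\\
\mathcal F_i=\sigma(Y,\chi_j:j<i),\qquad q_i=\E[\chi_i\mid\mathcal F_i].
\end{gather*}
Using independent auxiliary variables, generate signs $\xi_i\in\{-1,1\}$ whose conditional mean given $(X,Y)$ is $q_i-\chi_i$. Given $\mathcal F_i$ and the earlier auxiliary variables, $\xi_i$ has mean zero. Hence the $\xi_i$ are i.i.d.\ fair signs, independent of $Y$. Since $(\chi_i-q_i)(\gamma_i-a)\ge0$,
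\[
\E[\xi_i\gamma_i]=-c,\qquad\text{where } c=\E\bigl[|\chi_0-q_0|\,|\gamma_0-a|\bigr].
\]

Fix $0<t\le1$, and update the coordinates $i=0,\dots,n-1$ of $Y$ in turn. If the current sequence is $y$, propose to add $t\xi_ie$ to $y_i$, and accept with probability
\[
1\wedge\frac{r((T^iy)^{t\xi_ie})}{r(T^iy)},
\]
using fresh randomness. The sign $\xi_i$ is fair and independent of the current sequence. Each step is therefore reversible for $\nu$, and is rejected with probability at most $\kappa(te)$. In particular the final sequence $Y'$ has law $\nu$. If $B_i$ is the event of rejection at step $i$, then
\begin{multline*}
\Bigl|t^{-1}\E\bigl[\ell(S^iX,Y_i')-\ell(S^iX,Y_i)\bigr]+c\Bigr|\\
\le\E\sup_{|h|\le t}|\nabla\ell(X,Y_0+h)-\nabla\ell(X,Y_0)|+\E\bigl[\1_{B_i}M(R^i(X,Y))\bigr].
\end{multline*}
As $M$ is integrable, the right side tends to zero with $t$, uniformly in $i$ and $n$.

If $c>0$, then for some fixed $t$ and all $n$ we have $n^{-1}\E\,\ell_n(X,Y')\le\int\ell_1\,d\lambda-ct/2$. By Lemma \ref{Lemma:Average} this contradicts the minimality of $\lambda$. Thus $c=0$, so $q_0=1$ almost surely on $\{\chi_0=1\}$. Consequently $\E(\chi_0-q_0)^2=\E[\chi_0(1-q_0)]=0$. This says that $\{\langle g,e\rangle>a\}$ belongs to the relative Pinsker algebra. Such sets generate $\sigma(g)$.
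\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Entropy}]
Take $(\cX,S)=(\cY,T)$ and $\ell(x,w)=|x_0-w|^p$. Every joining of $\mu$ and $\nu$ is admissible, and
\begin{equation}\label{Eqn:Twist}
g(x,y)=p\,|y_0-x_0|^{p-2}(y_0-x_0).
\end{equation}
Thus $x_0$ is a continuous function of $(g,y_0)$. By Proposition \ref{Prop:Pinsker} and invariance, all coordinates are measurable with respect to the relative Pinsker algebra.
\end{proof}

\section{Joinings with bounded defect}\label{Sect:Rigid}

In this section we prove Proposition \ref{Prop:Rigid}. Let $s_n$ and $C$ be as in Definition \ref{Def:Defect}.

\subsection{A uniform exchange inequality}

We use the theorem of Koml\'os \cite{Komlos}: every bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.

\begin{lemma}\label{Lemma:Exchange}
There exist a Borel set $\Gamma$ with $\lambda(\Gamma)=1$ and a function $G\ge0$, with $\int G\,d\lambda\le C$ and $G\circ R=G$ almost everywhere, such that the following holds. If $(x,y),(x',y')\in\Gamma$ and $y,y'$ differ in finitely many coordinates, then
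\begin{multline}\label{Eqn:Exchange}
\sum_{i\in\Z}\bigl[\ell(S^ix,y_i)-\ell(S^ix,y_i')+\ell(S^ix',y_i')-\ell(S^ix',y_i)\bigr]\\
\le G(x,y)+G(x',y').
\end{multline}
\end{lemma}

\begin{proof}
Let $G_n=n^{-1}\sum_{a=0}^{n-1}s_n\circ R^{-a}$. Then
\[
\int G_n\,d\lambda\le C\qquad\text{and}\qquad\|G_n\circ R-G_n\|_1\le2C/n .
\]
Choose a subsequence such that $H_k=k^{-1}\sum_{j=1}^kG_{n_j}$ converges almost everywhere, and call the limit $G$. Fatou's lemma gives $\int G\,d\lambda\le C$. Since $\|H_k\circ R-H_k\|_1\to0$, the limit is invariant. Let $\Gamma$ be the set on which $H_k\to G<\infty$ and all the functions $s_n\circ R^{-a}$ are finite.

Take two points of $\Gamma$ with $y_i=y_i'$ for $|i|>N$, and let $\Delta$ be the left side of \eqref{Eqn:Exchange}. We may assume that $\Delta>0$. If $N\le a<n-N$, then the window $[-a,n-a)$ contains $[-N,N]$. For $s=s_n\circ R^{-a}$, the terms involving $u_n$ and $v_n$ are finite and cancel, so that
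\[
\Delta=s(x,y)+s(x',y')-s(x,y')-s(x',y)\le s(x,y)+s(x',y').
\]
Averaging over $a$ gives $(1-2N/n)\Delta\le G_n(x,y)+G_n(x',y')$. Now take Ces\`aro means along $(n_j)$.
\end{proof}

For $|h|\le1$, define
\begin{align*}
\Phi_h(x,y)&=\ell(x,y_0+h)-\ell(x,y_0),\\
\Psi_h(y)&=\int\bigl[\ell(x,y_0)-\ell(x,y_0-h)\bigr]\,d\lambda_y(x).
\end{align*}
Both are integrable, by admissibility. The function $y\mapsto\int G(x,y)\,d\lambda_y(x)$ is $T$-invariant, so by ergodicity it is almost surely at most $C$. We integrate \eqref{Eqn:Exchange} over $x'\sim\lambda_{y'}$ and use $S^i_*\lambda_{y'}=\lambda_{T^iy'}$. This yields a Borel set $\cY_0$ with $\nu(\cY_0)=1$ such that
\begin{equation}\label{Eqn:Many}
\sum_{i\in I}\bigl[\Psi_h(T^iy')-\Phi_h(R^i(x,y))\bigr]\le G(x,y)+C
\end{equation}
whenever $(x,y)\in\Gamma$, the set $I$ is finite, and the sequence $y'$ obtained by adding $h$ to the coordinates of $y$ in $I$ lies in $\cY_0$. The right side does not depend on $I$.

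\subsection{Removing the error}

\begin{lemma}\label{Lemma:Amplify}
Fix $|h|\le1$. For $\lambda$-almost every $(x,y)$ with $y\in A_h$, we have $\Psi_h(\tau_hy)\le\Phi_h(x,y)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$ and let
\[
B=\{(x,y):y\in A_h,\ \Psi_h(\tau_hy)-\Phi_h(x,y)>2\epsilon\}.
\]
We must show that $\lambda(B)=0$. Let $(X,Y)\sim\lambda$, fix $k\ge1$, and let $L$ be large. For $J\subset\{1,\dots,k\}$, let $Y^J$ be obtained from $Y$ by applying the maps $T^{-jL}\tau_hT^{jL}$, $j\in J$, in increasing order of $j$. The map with index $j$ can change only the coordinate $jL$. By Lemma \ref{Lemma:Move}, the law of $Y^J$ is at most $3^k\nu$ for every $L$. In particular, $Y^J\in\cY_0$ almost surely.

Fix $J$ and $j\in J$. The sequences $T^{jL}Y^{J\cap[1,j)}$ and $T^{jL}Y$ agree on $(-L,L)$. Lemma \ref{Lemma:Local}, applied to $\1_{A_h}$, shows that with probability tending to one as $L\to\infty$,
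\begin{equation}\label{Eqn:Accept}
Y^J_{jL}=Y_{jL}+h\,\1_{A_h}(T^{jL}Y).
\end{equation}
On this event, $T^{jL}Y^J$ and $\tau_hT^{jL}Y$ agree on $(-L,L)$. A second application of Lemma \ref{Lemma:Local} shows that with probability tending to one,
\begin{equation}\label{Eqn:Close}
\bigl|\Psi_h(T^{jL}Y^J)-\Psi_h(\tau_hT^{jL}Y)\bigr|\le\epsilon .
\end{equation}

There are finitely many pairs $(J,j)$. Hence \eqref{Eqn:Accept} and \eqref{Eqn:Close} hold for all of them at once on an event $\Omega_L$ with $\bP(\Omega_L)\to1$. On this event we may therefore use the random set
\[
J^*=\{1\le j\le k:R^{jL}(X,Y)\in B\}.
\]
By \eqref{Eqn:Accept}, $Y^{J^*}$ is obtained from $Y$ by adding $h$ at every site $jL$ with $j\in J^*$. By \eqref{Eqn:Close} and the definition of $B$, each of the corresponding terms in \eqref{Eqn:Many} is at least $\epsilon$. Thus $\epsilon|J^*|\le G(X,Y)+C$ almost surely on $\Omega_L$. Since $\E|J^*|=k\lambda(B)$,
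\[
\epsilon k\lambda(B)\le2C+\epsilon k\,\bP(\Omega_L^c).
\]
Letting $L\to\infty$ and then $k\to\infty$ gives $\lambda(B)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Rigid}]
Let $\bar g(y)=\int g(x,y)\,d\lambda_y(x)$, fix a unit vector $e$, and let $t\downarrow0$. By dominated convergence, $t^{-1}\Phi_{te}\to\langle g,e\rangle$ in $L^1(\lambda)$ and $t^{-1}\Psi_{te}\to\langle\bar g,e\rangle$ in $L^1(\nu)$. As $(\tau_{te})_*\nu\le3\nu$,
\[
\bigl\|t^{-1}\Psi_{te}\circ\tau_{te}-\langle\bar g,e\rangle\bigr\|_1
\le3\bigl\|t^{-1}\Psi_{te}-\langle\bar g,e\rangle\bigr\|_1+\|\bar g\circ\tau_{te}-\bar g\|_1 ,
\]
and the last term tends to zero by Lemma \ref{Lemma:Local}. Since $\nu(A_{te})\to1$, Lemma \ref{Lemma:Amplify} gives $\langle\bar g,e\rangle\le\langle g,e\rangle$ almost surely. Taking for $e$ the coordinate vectors and their negatives, we conclude that $g=\bar g$ almost surely.
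\end{proof}

\section{Existence and uniqueness of the optimal code}

Here $(\cX,S)=(\cY,T)$ and $\ell(x,w)=|x_0-w|^p$. Let $c_n$ be the minimum of $\int\ell_n$ over all couplings of $\mu|_{[0,n)}$ and $\nu|_{[0,n)}$, and write $\rho=\rho(\mu,\nu)$.

\begin{lemma}\label{Lemma:Gap}
If $\mu$ and $\nu$ have summable dependence, then there is a constant $K$ such that $0\le n\rho-c_n\le K$ for all $n$. Every optimal joining has bounded defect.
\end{lemma}

\begin{proof}
Clearly $c_n\le n\rho$. A coupling of block marginals extends to a coupling of the processes, so Lemma \ref{Lemma:Average} gives $c_n/n\to\rho$.

Extend an optimal coupling on $[-n,0)$ to a coupling of $\mu^-$ and $\nu^-$, and an optimal coupling on $[0,k)$ to a coupling of $\mu^+$ and $\nu^+$. Their product is the law of a pair $(\tilde X,\tilde Y)$ with $\tilde X\sim\mu^-\otimes\mu^+$ and $\tilde Y\sim\nu^-\otimes\nu^+$. Attach $X\sim\mu$ to $\tilde X$ and $Y\sim\nu$ to $\tilde Y$ using the couplings of Definition \ref{Def:Sum}. By the mean value theorem and H\"older's inequality,
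\[
\E\bigl||X_i-Y_i|^p-|\tilde X_i-\tilde Y_i|^p\bigr|\le K_0\bigl(\|X_i-\tilde X_i\|_p+\|Y_i-\tilde Y_i\|_p\bigr),
\]
where $K_0=p\,(2\|X_0\|_p+2\|Y_0\|_p)^{p-1}$. Summing over $-n\le i<k$ gives $c_{n+k}\le c_n+c_k+K$, with $K$ independent of $n$ and $k$. Thus $c_n+K$ is subadditive, and $\rho\le(c_n+K)/n$ for every $n$.

Since the $p$-th moments are finite, the Kantorovich dual problem has a solution \cite[Theorem 5.10]{Villani}. That is, there are integrable functions $u_n,v_n$ with $u_n(x)+v_n(y)\le\ell_n(x,y)$ and $\int u_n\,d\mu+\int v_n\,d\nu=c_n$. We may take them Borel by setting them equal to $-\infty$ on null sets. For an optimal joining $\lambda$ we then have $\int s_n\,d\lambda=n\rho-c_n\le K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Brenier}]
By Lemma \ref{Lemma:Gap}, Proposition \ref{Prop:Rigid} and \eqref{Eqn:Twist}, under any optimal joining $x_0$ is almost surely a function $F(y)$. Invariance gives $x=\bF(y)$. The average of two optimal joinings is optimal, so it is also a graph, and this forces the two joinings to coincide. This proves (a).

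The process $\mu$ is ergodic, being a factor of $\nu$. If it has conditional densities, we may apply (a) with the roles exchanged. The same joining is then a graph over $x$, so $\bF$ is invertible almost everywhere. This proves (b).

In (c), Lemma \ref{Lemma:Average} and uniqueness show that $\bar\eta_n$ converges to the graph of $F$. By Lemma \ref{Lemma:Graph}, $x_0-F(y)\to0$ in $\bar\eta_n$-probability. The laws of $x_0$ and of $F(y)$ under $\bar\eta_n$ do not depend on $n$, so $|x_0-F(y)|^p$ is uniformly integrable. Hence $\int|x_0-F(y)|^p\,d\bar\eta_n\to0$, which is the assertion.
\end{proof}

\section{Convex gradients}

Let $p=2$. For measures on a Euclidean space with finite second moments, the first of which is absolutely continuous, a transport map is optimal if and only if it is almost everywhere the gradient of a convex function \cite{Brenier,Villani}. By Lemma \ref{Lemma:Move}, this applies conditionally on $Y_{\Lambda^c}$. Optimal couplings can be chosen measurably in the conditioning variable \cite[Corollary 5.22]{Villani}. It follows that a code $F\in L^2(\nu)$ is a convex gradient if and only if
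\begin{equation}\label{Eqn:Monotone}
\E\langle\bF(W)_\Lambda,\,W'_\Lambda-W_\Lambda\rangle\le0
\end{equation}
for every finite interval $\Lambda$ and all $W,W'\sim\nu$ that agree outside $\Lambda$.

\begin{proof}[Proof of Theorem \ref{Thm:Gradient}]
Let $F$ be the optimal code, and suppose that the left side of \eqref{Eqn:Monotone} equals $c>0$ for some $\Lambda$, $W$ and $W'$. We may assume that $\Lambda=[0,N)$. The conditional law of $W'$ given $W$ is a Markov kernel that preserves $\nu$ and changes only coordinates in $\Lambda$. Fix $L>N$ and put $\Lambda_j=\Lambda+jL$. Starting from $Y^{0}=Y\sim\nu$, obtain $Y^{j+1}$ from $Y^{j}$ by applying the translate of this kernel to $\Lambda_j$.

Every $Y^j$ has law $\nu$ and agrees with $Y$ within distance $L-N$ of $\Lambda_j$. By Lemma \ref{Lemma:Local},
\[
\sup_j\|\bF(Y^j)_{\Lambda_j}-\bF(Y)_{\Lambda_j}\|_2\to0\qquad\text{as }L\to\infty .
\]
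For a sufficiently large $L$ we thus have $\E\langle\bF(Y)_{\Lambda_j},Y^{j+1}_{\Lambda_j}-Y^j_{\Lambda_j}\rangle\ge c/2$ for every $j$. Second moments are unchanged by the updates, so the coupling $(\bF(Y),Y^k)$ shows that $c_{kL}\le kL\rho-kc$ for all $k$. This contradicts $c_n/n\to\rho$. Hence $F$ is a convex gradient.

Now suppose that $\nu$ is absolutely regular, and let $F$ be any convex gradient that codes $\nu$ to $\mu$. By Theorem \ref{Thm:Brenier}(a), it suffices to show that its graph is optimal. Given $\lambda\in\cJ(\mu,\nu)$, choose $Y,Y'\sim\nu$ with $(\bF(Y),Y')\sim\lambda$. Put $I=[0,n)$ and $\Lambda=[-N,n+N)$. The law of $(Y_I,Y_{\Lambda^c})$ is within $3b(N)$ in total variation of the product of its marginals. Let $Z\sim\nu|_{\Lambda^c}$ be independent of $(Y,Y')$. By maximal coupling conditionally on $Z$, there are $W,W'\sim\nu$, both equal to $Z$ outside $\Lambda$, such that
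\[
\bP(W_I\ne Y_I\text{ or }W'_I\ne Y'_I)\le6b(N).
\]
Choose a bounded function $f$ of the coordinates in some interval $[-k,k]$ with $\|F-f\|_2\le\epsilon$. For $k\le i<n-k$,
\[
\Bigl|\E\langle F(T^iW),W_i'\rangle-\int\langle x_0,y_0\rangle\,d\lambda\Bigr|\le2\|Y_0\|_2\Bigl(\epsilon+\|f\|_\infty\sqrt{6b(N)}\Bigr).
\]
The remaining $2(k+N)$ indices of $\Lambda$ contribute an amount to \eqref{Eqn:Monotone} that is bounded in $n$. Divide \eqref{Eqn:Monotone} by $n$, and let $n\to\infty$, then $N\to\infty$, and then $\epsilon\to0$. We obtain $\int\langle x_0,y_0\rangle\,d\lambda\le\E\langle F(Y),Y_0\rangle$, as required.
\end{proof}

\section{Convergence of annealed Gibbs posteriors}

\begin{proof}[Proof of Theorem \ref{Thm:Ground}]
(a) Fix $\theta$, and let $\ell(x,w)=|\varphi_\theta(x)-w|^2$. All joinings are admissible. Put $u_n=0$, $v_n(y)=\min_x\ell_n(x,y)$ and $a_n=\int v_n\,d\nu$. Applying Lemma \ref{Lemma:Average} to a Borel choice of minimizers gives $\liminf_na_n/n\ge V_\infty(\theta)$.

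Since $\cX$ is a mixing shift of finite type, there is an $N$ such that for all $x,x'\in\cX$, some $z\in\cX$ agrees with $x$ on $(-\infty,-N]$ and with $x'$ on $[0,\infty)$. By H\"older continuity, there are $K_0$ and $\alpha<1$ such that $\ell(S^iz,y_i)$ is within $K_0\alpha^{|i|}(1+|y_i|)$ of $\ell(S^ix,y_i)$ for $i<0$, and of $\ell(S^ix',y_i)$ for $i\ge0$. Taking $x$ and $x'$ to be minimizers on $[-n,0)$ and $[0,k)$, we get $a_{n+k}\le a_n+a_k+K$. By subadditivity, $nV_\infty(\theta)-a_n\le K$.

Every ground state therefore has bounded defect. Since $g=2(y_0-\varphi_\theta(x))$, Proposition \ref{Prop:Rigid} shows that $\varphi_\theta(x)$ is a function of $y$ under each ground state. The average of two ground states is a ground state, so this function $F_\theta$ is the same for all of them.

(b) The divergence $D(\lambda:\mu_\theta)$ is bounded on the compact set $\cJ(S:\nu)$. Hence $\int\ell_1\,d\lambda_{\theta,\beta}\le V_\infty(\theta)+O(1/\beta)$, and all limit points of $\lambda_{\theta,\beta}$ are ground states. The first claim follows from (a) and Lemma \ref{Lemma:Graph}, as $\varphi_\theta$ and $F_\theta$ are bounded. Under the injectivity assumption, the relations $\varphi_\theta(S^ix)=F_\theta(T^iy)$ determine $x$ from $y$, which gives the second claim.

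(c) Let $L_n(\theta,x)=\sum_{i=0}^{n-1}|\varphi_\theta(S^ix)-y_i|^2$, and let $L_n^*$ be its minimum over $\Theta\times\cX$. Write $F=F_{\theta^*}$, and choose bounded continuous functions $F^j\to F$ in $L^2(\nu)$. Almost every $y$ has the following properties:
\begin{itemize}
\item its empirical measures converge weakly to $\nu$;
\item the ergodic averages of $|y_0|$, $|F(y)-y_0|^2$ and all $|F-F^j|^2$ converge to their integrals;
\item $\bF(y)=(\varphi_{\theta^*}(S^ix))_{i\in\Z}$ for some $x\in\cX$.
\end{itemize}
Fix such a $y$, and note that $\limsup_nL_n^*/n\le V_\infty(\theta^*)$.

We first show that the posterior concentrates on near minimizers. Let $\delta>0$. By uniform continuity, the set $\{L_n\le L_n^*+\delta n/2\}$ contains the product of a ball of fixed radius in $\Theta$ and a nonempty cylinder of length $n+O(1)$. The prior mass of such balls is bounded below, by compactness and full support. The uniform Gibbs property \cite[Section 1.2]{MMN} then shows that this set has prior mass at least $e^{-Kn}$, with $K$ independent of $n$. Therefore
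\begin{equation}\label{Eqn:Near}
P_n(L_n>L_n^*+\delta n\mid y)\le\exp(Kn-\beta_n\delta n/2)\to0 .
\end{equation}

Next suppose that $L_n(\theta_n,x^n)\le L_n^*+o(n)$ along a subsequence. The empirical measures $n^{-1}\sum_{i<n}\delta_{(S^ix^n,T^iy)}$ are tight. Passing to a further subsequence, we may assume that they converge to some $\lambda\in\cJ(S:\nu)$ and that $\theta_n\to\theta$. Then $\int|\varphi_\theta(x)-y_0|^2\,d\lambda\le V_\infty(\theta^*)$, so $\theta=\theta^*$ and $\lambda$ is a ground state. By (a) and the triangle inequality, for every $j$,
\[
\limsup_n\Bigl(\frac1n\sum_{i=0}^{n-1}|\varphi_{\theta_n}(S^ix^n)-F(T^iy)|^2\Bigr)^{1/2}\le2\|F-F^j\|_2
\]
along this subsequence. The left side is thus zero. It follows that for each $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, the event in (c) is contained in $\{L_n>L_n^*+\delta n\}$. Now apply \eqref{Eqn:Near}.
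\end{proof}

\section{Additional results}\label{Sect:Additional}

We close by examining the hypotheses of Theorem \ref{Thm:Brenier}. In the next example every finite-block problem is solved by a unique map, but the stationary problem is not solved by any map. The process $\nu$ is ergodic and does not have conditional densities.

\begin{proposition}
For $p=2$, there are $1$-dependent processes $\mu$ and $\nu$ in $\R^2$ with summable dependence such that all finite-dimensional distributions of $\nu$ are absolutely continuous, but no optimal joining is the graph of a code from $\nu$ to $\mu$.
\end{proposition}

\begin{proof}
Let $W_i$ be uniform on $[-2,-1]\cup[1,2]$ and let $Z_i$ be uniform on $(-1,1)$, all independent. Let $\xi_i$ be the sign of $W_i$, and let $(\sigma_i)$ be i.i.d.\ fair signs. Define $\nu$ and $\mu$ as the laws of
\[
Y_i=(W_i,\ Z_i-\xi_iZ_{i-1})\qquad\text{and}\qquad X_i=(\sigma_{i-1}\sigma_i,\ \sigma_i).
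\]
Both are bounded functions of two consecutive terms of an i.i.d.\ sequence. Given $W$ and $Z_{-1}$, the second coordinates of $Y_{[0,n)}$ are an invertible affine function of $Z_{[0,n)}$. Thus $Y_{[0,n)}$ has a density.

Extend any joining to a stationary law for $(X,Y,Z)$ by taking $X$ and $Z$ conditionally independent given $Y$. Using $\E[\sigma_0Z_0]=\E[\sigma_{-1}Z_{-1}]$, we find that
\[
\E\langle X_0,Y_0\rangle=\E|W_0|-2\,\E\bigl[\1\{\sigma_{-1}\sigma_0\ne\xi_0\}\,(|W_0|-\sigma_{-1}Z_{-1})\bigr].
\]
The last factor is strictly positive. A joining with $\sigma_{i-1}\sigma_i=\xi_i$ for all $i$ exists: choose $\sigma_0$ independently of $Y$ and let these relations determine the other signs. So every optimal joining satisfies the relations.

Suppose that $\sigma_0$ were a function of $Y$ under such a joining. Changing the sign of $W_n$ preserves the law of $Y$ and alters only $Y_n$. By Lemma \ref{Lemma:Local}, it leaves $\sigma_0$ and $\sigma_{2n}$ unchanged with probability tending to one. But it always changes the sign of $\sigma_0\sigma_{2n}=\xi_1\cdots\xi_{2n}$, a contradiction.
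\end{proof}

Some restriction on dependence is also needed. Let $p=2$, let $\nu$ be Gaussian white noise, and let $X_i=(-1)^i\sigma$ for a fair sign $\sigma$. The only joining is the product, which has zero fiber entropy and is not a graph. In this example
\[
n\rho-c_n=2\,\E\Bigl|\sum_{i=0}^{n-1}(-1)^iY_i\Bigr|
\]
is of order $\sqrt n$. We do not know how fast $n\rho-c_n$ may grow before the conclusion of Theorem \ref{Thm:Brenier} can fail, or whether summable dependence can be replaced by the Bernoulli property.

\end{document}
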